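# On the eigenvalues missed by the block correction of subdomain eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eigenvectors of subdomains are a natural starting basis for computing the smallest eigenvalues of a partitioned symmetric matrix. Such a basis can be refined by solving a block correction equation, orthonormalizing, and repeating. This iteration is locally cubically convergent, but it has been observed to skip eigenvalues. We ask how far down in the spectrum this happens.

Consider the matrix $\mathrm{tridiag}(-1,2,-1)$, split into two long subdomains, and start from all subdomain eigenvectors with eigenvalues at most a fixed cutoff $\omega\in(0,4)$. We prove that, with exact corrections, every invariant limit point of the iteration omits an eigenvalue not exceeding $\gamma(\omega)+o(1)$. Here $\gamma(\omega)<\omega$ is the zero of an explicit projected Schur complement, and $\gamma(\omega)/\omega\to0.6948\ldots$ as $\omega\to0$. For the five-point Laplacean on two long subdomains, the number of eigenvalues lost well below the cutoff grows at least linearly with the size of the interface. The main tool is a bound on the drift of the iteration which holds for every symmetric matrix and every start with a residual of rank one. It depends on neither the dimension nor a spectral gap.

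## 1 Introduction

Let $A$ be a real symmetric $n\times n$ matrix, and let $U_0$ be an orthonormal basis of an $m$-dimensional subspace which is approximately invariant under $A$. Linearizing the invariance condition gives a Sylvester equation for a correction to $U_0$. Repeating this correction leads to the following form of Newton's method, which is Algorithm 2.2 of Philippe and Saad [11].

ALGORITHM **1.1** *Block correction*

1. *For $k=0,1,\ldots$ Do:*
2. *Form $D_k=U_k^TAU_k$ and $R_k=AU_k-U_kD_k$*
3. *Find $W_k$ with $U_k^TW_k=0$ and $(I-U_kU_k^T)AW_k-W_kD_k=-R_k$*
4. *Let $U_{k+1}$ be an orthonormal basis of the range of $U_k+W_k$*
5. *EndDo*

In [11] the iteration is combined with domain decomposition, the columns of $U_0$ being eigenvectors of the subdomains. The first correction is then expressed through a *projected Schur complement* $S_*$, which is assumed to be nonsingular at the retained subdomain eigenvalues. In a test on the Laplacean the iteration converges, but some of the wanted eigenvalues are absent from the result.

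One might attribute these omissions to the small gap at the cutoff $\omega$ which separates the retained modes from the discarded ones. Only eigenvalues close to $\omega$ would then be at risk. The goal of this paper is to show that the loss occurs much lower, and that it is caused by a singularity of $S_*$.

For $A=\mathrm{tridiag}(-1,2,-1)$, a fixed cutoff $\omega\in(0,4)$, and two subdomains whose lengths tend to infinity, $S_*$ has a zero which tends to a number $\gamma(\omega)<\omega$. This number satisfies

$$\lim_{\omega\to0}\frac{\gamma(\omega)}{\omega}=\kappa=0.6948\ldots,\qquad\text{where}\quad \sqrt\kappa\,\operatorname{artanh}\sqrt\kappa=1. \tag{1}$$

Each eigenvector of $A$ with eigenvalue near $\gamma(\omega)$, or below it, makes an angle $O(n^{-1/2})$ with the starting subspace. Nevertheless, every invariant limit point of Algorithm 1.1 is orthogonal to one of these eigenvectors (Theorem 3.1). Theorem 3.2 gives the corresponding statement for the five-point Laplacean. We assume exact arithmetic and uniquely solvable correction equations throughout. We do not prove that the iteration converges. The bounds hold for all iterates, whether it does or not.

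Newton methods for invariant subspaces have been analyzed in many papers, see, e.g., [5, 9, 1, 7], and [12] for a recent sketched variant. Those convergence results are local, and the global behavior is examined in [1] through comparisons and heuristics. For $m=1$, Algorithm 1.1 is the Rayleigh quotient iteration, for which there is a global theory [10] as well as criteria that localize the limit [2]. Error estimates for component mode synthesis [4] concern a single Rayleigh–Ritz projection. These results do not cover our situation, where $m$ grows with $n$, the gaps are $O(1/n)$, and $\|R_0\|$ does not tend to zero.

Our approach is to follow the smallest Ritz value of $A$ on the orthogonal *complement* of the current subspace. Section 2 bounds how far this value can rise, and Section 3 applies the bound to domain decomposition.

## 2 Block correction and the complementary subspace

### 2.1 One step of the iteration

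When a single step is considered we drop the index $k$, and a prime marks the quantities of step $k+1$. Primes never denote derivatives. Let

$$P=UU^T,\qquad Q=I-P,\qquad M=PAP+QAQ,\qquad N=QAP,$$

so that $A=M+N+N^T$ and $N=RU^T$. Let $D$ and $G$ be the restrictions of $M$ to $\operatorname{ran}P$ and $\operatorname{ran}Q$. Their orthonormal eigenpairs are denoted by $(d_i,x_i)$ and $(c_l,y_l)$, with $c_1\le c_2\le\cdots$. We set

$$\rho=c_1=\lambda_{\min}(G).$$

This is a continuous function of the subspace. If the subspace is invariant, $\rho$ is the smallest eigenvalue of $A$ that it omits.

With $W$ regarded as a map from $\operatorname{ran}P$ to $\operatorname{ran}Q$, the correction equation reads

$$GW-WD=-N. \tag{2}$$

We call the step *defined* if $D$ and $G$ have no common eigenvalue. Any statement on the $k$th iterate presupposes that the preceding steps are defined.

The new subspace and its complement are

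$$\operatorname{ran}P'=\{x+Wx:\ x\in\operatorname{ran}P\},\qquad \operatorname{ran}Q'=\{y-W^Ty:\ y\in\operatorname{ran}Q\}.$$

Equation (2) gives

$$(A-N^T)(x+Wx)=Dx+WDx,\qquad (A-N)(y-W^Ty)=Gy-W^TGy. \tag{3}$$

Thus $\operatorname{ran}P'$ is invariant under $A-N^T$, and therefore

$$N'=Q'N^TP'. \tag{4}$$

This is an exact form of the residual relation (26) in [11]. For $m=1$ it yields the classical monotonicity of the residuals of the Rayleigh quotient iteration [10].

Both $A-N^T$ and $A-N$ have the symmetric part $(A+M)/2$. Let $\Pi$ be the orthogonal projector onto the span of some of the vectors $x_i+Wx_i$, or of some of the vectors $y_l-W^Ty_l$. By (3),

$$\operatorname{tr}\Pi(A+M)=2\sum d_i\qquad\text{or}\qquad \operatorname{tr}\Pi(A+M)=2\sum c_l, \tag{5}$$

respectively, where the sums run over the selected indices.

### 2.2 A monotone function of the Ritz values

For a symmetric $X$, let $\iota_X(t)$ be the number of its eigenvalues below $t$, and put

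$$T_t(X)=\sum_j\max\{t-\lambda_j(X),0\}=\int_{-\infty}^t\iota_X(\tau)\,d\tau .$$

By Ky Fan's principle [6], $T_t(X)$ is the maximum of $\operatorname{tr}\Pi(tI-X)$ over all orthogonal projectors $\Pi$. In particular, if $X_1$ and $X_2$ are the compressions of $X$ to a subspace and to its orthogonal complement, then

$$T_t(X_1)+T_t(X_2)\le T_t(X). \tag{6}$$

Define

$$\Psi(t)=T_t(A)-T_t(M)=\int_{-\infty}^t\xi(\tau)\,d\tau,\qquad \xi=\iota_A-\iota_M .$$

Up to sign, $\xi$ is Krein's spectral shift function [8] for the pair $A,M$.

**Lemma 2.1** *Let $M_2$ be the compression of $M$ to $\operatorname{ran}Q'$, and let $\|N\|_*$ be the sum of the singular values of $N$. For every real $t$,*

$$0\le\Psi'(t)\le\Psi(t)\le\|N\|_*, \tag{7}$$

$$T_t(D')-T_t(D)\ge T_t(M_2)-T_t(G), \tag{8}$$

$$T_t(G')\le 2\,T_t(G)+\Psi(t). \tag{9}$$

**Proof.** Let $M_1$ be the compression of $M$ to $\operatorname{ran}P'$. Select in (5) the indices with $d_i<t$, and then those with $c_l<t$. This gives

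$$2T_t(D)\le T_t(D')+T_t(M_1),\qquad 2T_t(G)\le T_t(G')+T_t(M_2).$$

By (6), $T_t(M_1)+T_t(M_2)\le T_t(M)=T_t(D)+T_t(G)$. The first inequality therefore implies (8). The sum of the two implies $T_t(M)\le T_t(M')$, that is, $\Psi'\le\Psi$.

The bound $\Psi'\ge0$ is (6) applied to $A$. The bound $\Psi\le\|N\|_*$ follows from Ky Fan's principle, because the negative eigenvalues of $A-M=N+N^T$ sum to $-\|N\|_*$. Finally, (6) and (8) give

$$T_t(G')\le T_t(A)-T_t(D')\le T_t(A)-T_t(D)+T_t(G),$$

which is (9). ■

### 2.3 Residuals of rank one

Assume now that $N=\beta qb^T$, with $\beta\ge0$ and unit vectors $b\in\operatorname{ran}P$, $q\in\operatorname{ran}Q$. By (4) this form persists, with

$$\beta'=\beta\,\|P'q\|\,\|Q'b\|,\qquad b'=\frac{P'q}{\|P'q\|},\qquad q'=\frac{Q'b}{\|Q'b\|}. \tag{10}$$

(If $\beta'=0$, the choice of $b'$ and $q'$ is immaterial.) The matrix $A-M$ has at most one positive and one negative eigenvalue. Moreover $\iota_A\ge\iota_D$ by interlacing. Hence

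$$|\xi|\le1\ \text{ everywhere},\qquad \xi\ge0\ \text{ on }(-\infty,\rho]. \tag{11}$$

The motion of $\rho$ will be controlled by the number $H=\Psi(\rho)$. By (7) and (11),

$$0\le H\le\min\{\beta,\ \rho-\lambda_{\min}(A)\}. \tag{12}$$

We shall also use the vector $h=y_1-W^Ty_1$. By (3) it satisfies

$$h\in\operatorname{ran}Q',\qquad (A-\rho I)h=\beta(b^Th)\,q. \tag{13}$$

**Theorem 2.1** *Let $A$ be any symmetric matrix and let $R_0$ have rank at most one. Then every step of Algorithm 1.1 satisfies*

$$H-H'\ge10^{-7}\max\{\rho'-\rho,0\}.$$

*Consequently, for all $j\ge k$,*

$$\rho_j\le\rho_k+10^7H_k\le\rho_k+10^7\|R_k\|_2 . \tag{14}$$

We have not tried to optimize the constant. What matters is that it is absolute.

**Proof.** If $\rho'\le\rho$, then $H'=\Psi'(\rho')\le\Psi(\rho')\le\Psi(\rho)=H$ by (7) and (11). Suppose that $\rho'>\rho$. Shifting and scaling $A$ does not change the iterates, so we may assume that $\rho=0$ and $\rho'=1$. We must show that $H-H'\ge10^{-7}$.

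Put $\Delta_t=T_t(D')-T_t(D)$. For $0\le t\le1$ we have $T_t(G')=0$, and $H'\le\Psi'(t)+1-t$ by (11). Since $H=T_0(A)-T_0(D)$, it follows that

$$H-H'\ge\Delta_t-1+\int_0^t(1-\iota_A+\iota_D)\,d\tau . \tag{15}$$

Apply (5) to the vectors $y_l-W^Ty_l$, $l\le j$. They lie in $\operatorname{ran}Q'$, so $\operatorname{tr}\Pi A\ge j$. This bounds $T_t(M_2)$ from below, and (8) gives

$$\Delta_t\ge\sum_{l\le j}(t+1-2c_l)-T_t(G).$$

If $c_2\le1/4$, the choice $t=0$, $j=2$ gives $\Delta_0\ge3/2$, and (15) finishes the proof. We may therefore assume that $c_l>1/4$ for all $l\ge2$. The choice $j=1$ then gives

$$\Delta_t\ge1\qquad(0\le t\le1/4). \tag{16}$$

Let $r_i=\beta x_i^Tb$ and $s_l=y_l^Tq$, so that $y_l^TWx_i=-s_lr_i/(c_l-d_i)$. Define

$$a(\tau)=\sum_i\frac{r_i^2}{\tau-d_i},\qquad K=\sum_i\frac{r_i^2}{d_i^2},\qquad \sigma=\sum_{l\ge2}\frac{s_l^2}{c_l}.$$

Then $\|h\|^2=1+s_1^2K$, and (13) gives $h^TAh=s_1^2a(0)$. Since $h^TAh\ge\rho'\|h\|^2$, we obtain

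$$s_1\ne0,\qquad a(0)\ge s_1^{-2}+K. \tag{17}$$

*Case 1: $\sigma\le10^6s_1^2$.* We show that the integral in (15) provides the required gain.

Let $p_1<\cdots<p_\nu$ be the distinct poles of $a$. The zeros $z_i$ of $a-a(0)/2$ satisfy $p_1<z_1<p_2<\cdots<p_\nu<z_\nu$, and

$$a(\tau)-\frac{a(0)}2=-\frac{a(0)}2\prod_i\frac{\tau-z_i}{\tau-p_i}.$$

The set $Z=\{a>a(0)/2\}$ is the union of the intervals $(p_i,z_i)$, and it contains $0$. Taking the logarithmic derivative at $0$ gives an identity of the type found by Boole [3]:

$$\int_{\mathbb R\setminus Z}\frac{d\tau}{\tau^2}=\sum_i\Big(\frac1{z_i}-\frac1{p_i}\Big)=\frac{2K}{a(0)}\le2 .$$

Hence $(0,t)\setminus Z$ has measure at most $2t^2$.

Take $t=2\cdot10^{-7}$, and let $\tau\in(0,t)\cap Z$ not be an eigenvalue of $D$. The Schur complement of $D-\tau I$ in $A-\tau I$ is $G-\tau I+a(\tau)qq^T$. The matrix $G-\tau I$ is nonsingular and has exactly one negative eigenvalue. Adding the positive semidefinite term $a(\tau)qq^T$ multiplies its determinant by

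$$1+a(\tau)\,q^T(G-\tau I)^{-1}q\le1-a(\tau)s_1^2\Big(\frac1\tau-2\cdot10^6\Big)<0 .$$

Here we used $c_l-\tau\ge c_l/2$ for $l\ge2$, and $a(\tau)s_1^2>1/2$. The Schur complement is therefore positive definite, so $\iota_A(\tau)=\iota_D(\tau)$.

Thus the integrand in (15) equals $1$ almost everywhere on $(0,t)\cap Z$. On the rest of $(0,t)$ it equals $-\xi\ge-1$. With (16) we get $H-H'\ge t-4t^2\ge10^{-7}$.

*Case 2: $\sigma>10^6s_1^2$.* We show that $\Delta_0\ge9/8$, which suffices by (15).

In this case all sums over $i$ are restricted to $d_i<0$, and we write $\alpha_i=-d_i$. Let $X_-$ be the span of the corresponding $x_i$. Let $\Lambda$ and $W_-$ be the restrictions of $-D$ and $W$ to $X_-$. In the space $X_-\oplus\operatorname{ran}Q$, let $\Pi$ be the orthogonal projector onto the graph of $W_-$, and extend $G$ and $\Lambda$ by zero. From $T_0(D')\ge-\operatorname{tr}\Pi A$ and (5),

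$$\Delta_0\ge\operatorname{tr}\Lambda+\operatorname{tr}\Pi M=\operatorname{tr}\Pi G+\operatorname{tr}(I-\Pi)\Lambda .$$

Both $G$ and $\Lambda$ are positive semidefinite, so each trace is at least one Rayleigh quotient on the range of its projector. Hence, for all nonzero $x\in X_-$ and $y\in\operatorname{ran}Q$,

$$\Delta_0\ge\Phi_1(x)+\Phi_2(y),$$

where

$$\Phi_1(x)=\frac{(Wx)^TG(Wx)}{\|x\|^2+\|Wx\|^2},\qquad \Phi_2(y)=\frac{(W_-^Ty)^T\Lambda(W_-^Ty)}{\|y\|^2+\|W_-^Ty\|^2}.$$

Put $g=\sum r_i^2/\alpha_i$. Since $g\ge a(0)$, (17) gives

$$g\ge s_1^{-2}+\sum r_i^2/\alpha_i^2 . \tag{18}$$

This says that $\Phi_2(y_1)\ge1$. It is therefore enough to find either an $x$ with $\Phi_1(x)\ge1/8$ or a $y$ with $\Phi_2(y)\ge9/8$.

By (18) and the Cauchy–Schwarz inequality, $\sum r_i^2\ge g$. Let $\alpha$ be the smallest of the $\alpha_i$ for which

$$w:=\sum_{\alpha_i\le\alpha}r_i^2\ge g/100 .$$

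By minimality, and again by (18) and Cauchy–Schwarz,

$$\sum_{\alpha_i<\alpha}r_i^2\le\frac g{100},\qquad \sum_{\alpha_i<\alpha}\frac{r_i^2}{\alpha_i}\le\frac g{10}. \tag{19}$$

Suppose first that the indices $l\ge2$ with $c_l\ge\alpha/9$ contribute at least half of $\sigma$. Take $x=\sum_{\alpha_i\le\alpha}r_ix_i$. For these indices, $|y_l^TWx|\ge|s_l|w/(10c_l)$. We also have $|y_1^TWx|\le|s_1|g\le100|s_1|w$, and $\|x\|^2=w\le100s_1^2w^2$ by (18). Since $c_l-1/8\ge c_l/2$ for $l\ge2$,

$$\sum_l\Big(c_l-\frac18\Big)(y_l^TWx)^2-\frac{\|x\|^2}8\ge w^2\Big(\frac\sigma{400}-\frac{10100}{8}s_1^2\Big)>0 .$$

Hence $\Phi_1(x)\ge1/8$.

Otherwise the indices $l\ge2$ with $c_l<\alpha/9$ contribute more than half of $\sigma$, which forces $\alpha>9/4$. Take $y=\sum s_ly_l$, summed over these indices, so that $\|y\|^2\ge\sigma/8$. For every $i$ we have $|y^TWx_i|\le4|r_i|\,\|y\|^2$. For $\alpha_i\ge\alpha$ we have $|y^TWx_i|\ge0.9\,|r_i|\,\|y\|^2/\alpha_i$ and $\alpha_i-9/8\ge\alpha_i/2$. By (19),

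$$\sum_i\Big(\alpha_i-\frac98\Big)(y^TWx_i)^2\ge\Big(\frac{0.9^3}{2}-\frac{18}{100}\Big)g\|y\|^4\ge\frac98\|y\|^2 .$$

The last inequality holds because $g\|y\|^2\ge\sigma/(8s_1^2)\ge10^6/8$. Hence $\Phi_2(y)\ge9/8$.

This proves the one-step inequality. Summing it and using (12) gives (14). ■

### 2.4 Dense spectra

In our application $H_0$ is not small, so (14) says nothing useful for $k=0$. We now remove the term $10^7H_k$ when the spectrum is dense. The argument has two parts. A dense spectrum keeps $\rho_k$ from rising during any fixed number of steps, and it also forces $H_k$ to become small, after which (14) applies.

Let $\nu_k$ be the spectral measure of $A$ with respect to $q_k$. That is, $\nu_k=\sum_j(q_k^T\varphi_j)^2\delta_{\lambda_j}$, where $(\lambda_j,\varphi_j)$ are orthonormal eigenpairs of $A$. Let $\eta_k$ be the spectral measure of $G_k$ with respect to $q_k$, and put

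$$f_k(z)=\beta_k\int\frac{d\eta_k(c)}{c-z},\qquad \ell_k(z)=\beta_k\Big(\int\frac{d\eta_k(c)}{|c-z|^2}\Big)^{1/2}.$$

Two inequalities will be needed. First, by (13), $(A-\rho I)h$ is a multiple of $q$. Expanding it in eigenvectors of $A$ gives

$$\rho'-\rho\le\frac{\|(A-\rho I)h\|}{\|h\|}\le\Big(\int_{\lambda<\rho}\frac{d\nu(\lambda)}{(\rho-\lambda)^2}\Big)^{-1/2}. \tag{20}$$

Second, assume that $\beta'>0$, and let $A\varphi=\lambda\varphi$ with $\lambda<\rho'$. Applying $Q'$ gives $Q'\varphi=-\beta'(b'^T\varphi)(G'-\lambda I)^{-1}q'$. Therefore

$$|q'^T\varphi|=f'(\lambda)\,|b'^T\varphi|,\qquad \|Q'\varphi\|=\ell'(\lambda)\,|b'^T\varphi| .$$

By (10), $P'q$ is a multiple of $b'$, and $\|Q'q\|\le\delta:=(1-\beta'^2/\beta^2)^{1/2}$. Thus $|q^T\varphi|\le(1+\delta\ell'(\lambda))\,|b'^T\varphi|$, and

$$d\nu_{k+1}(\lambda)\ge\Big(\frac{f_{k+1}(\lambda)}{1+\delta_k\ell_{k+1}(\lambda)}\Big)^2d\nu_k(\lambda)\qquad\text{for }\lambda<\rho_{k+1}. \tag{21}$$

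**Theorem 2.2** *Consider a sequence of problems $(A,U_0)$ in which the spectrum of $A$ lies in $[0,4]$ and $N_0=\beta_0q_0b_0^T$. Assume that there are constants $0<\gamma<t_0$ and $c>0$ such that, along the sequence,*

*(i) $\rho_0\to\gamma$ and $T_{t_0}(G_0)$ remains bounded;*

*(ii) $\liminf\nu_0(J)\ge c|J|$ for every open interval $J\subset(0,\gamma)$.*

*Then $\sup_k\rho_k\to\gamma$, where the supremum is taken over all iterates of Algorithm 1.1.*

**Proof.** Suppose not. Then there are an $\varepsilon>0$ and a subsequence of problems, each having an index $k^*$ with $\rho_{k^*}\ge\gamma+\varepsilon$. We may assume that $k^*$ is constant or tends to infinity. By a diagonal argument, we may also assume that $\rho_k$, $\beta_k$, $H_k$ converge and that $\eta_k$ converges weakly, for each fixed $k\le\lim k^*$. Limits along the sequence of problems are marked by a bar. The functions $f_k$ and $\ell_k$ then converge locally uniformly on $(-\infty,\bar\rho_k)$.

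Put $\varepsilon_0=10^{-7}\varepsilon$. By (14) and (12),

$$\bar\rho_k\le\gamma\quad\Longrightarrow\quad k<\lim k^*\ \text{ and }\ \min\{\bar H_k,\bar\beta_k,\bar\rho_k\}\ge\varepsilon_0. \tag{22}$$

*Step 1: the limits $\bar\rho_k$ do not increase.* We show by induction that $\bar\rho_k\le\gamma$, and that for some $C_k>0$,

$$\liminf\nu_k(J)\ge C_k|J|\qquad\text{for all open intervals }J\subset(0,\bar\rho_k). \tag{23}$$

For $k=0$ this holds by assumption. Suppose that it holds for $k$. Use (23) with $J=(\bar\rho_k-2s,\bar\rho_k-s)$ for small $s>0$. The lower limit of the integral in (20) is at least $C_k/(4s)$, so this integral tends to infinity. Hence $\bar\rho_{k+1}\le\bar\rho_k\le\gamma$, and (22) applies to $k+1$.

By (i), (7) and (9), $T_{t_0}(G_{k+1})$ remains bounded along the sequence. So does the number of eigenvalues of $G_{k+1}$ below $(\gamma+t_0)/2$. Below this point, $\bar\eta_{k+1}$ therefore consists of finitely many atoms. Consequently $\bar\rho_{k+1}$ either is an atom of $\bar\eta_{k+1}$ or lies strictly to the left of its support.

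In both cases $\bar f_{k+1}/(1+\bar\ell_{k+1})$ has a positive lower bound on $(0,\bar\rho_{k+1})$. Indeed, if there is an atom of mass $w$, the quotient is at least $w\bar\beta_{k+1}/(4+\bar\beta_{k+1})$. In the other case $\bar\ell_{k+1}$ is bounded on this interval, and $\bar f_{k+1}\ge\bar\beta_{k+1}/4$. Since $\delta_k\le1$, inequality (21) gives (23) for $k+1$.

It follows that $k^*\to\infty$. The sequences $\bar\rho_k$ and $\bar\beta_k$ decrease to limits $\rho_\infty\ge\varepsilon_0$ and $\beta_\infty\ge\varepsilon_0$. In particular, $\bar\delta_k\to0$.

*Step 2: a bound on the amplification factors.* Put $\lambda_*=\rho_\infty-\varepsilon_0/2$ and $J=(\lambda_*,\lambda_*+\varepsilon_0/4)$. On $J$ we have $\bar f_k\ge\bar f_k(\lambda_*)$ and $\bar\ell_k\le16/\varepsilon_0$. Each $\nu_j$ is a probability measure, so (21) and (ii) give

$$1\ge c|J|\prod_{k=1}^j\Big(\frac{\bar f_k(\lambda_*)}{1+16\bar\delta_{k-1}/\varepsilon_0}\Big)^2\qquad\text{for all }j.$$

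All the factors are positive and $\bar\delta_k\to0$. Therefore

$$\liminf_{k\to\infty}\bar f_k(\lambda_*)\,\bar f_{k+1}(\lambda_*)\le1. \tag{24}$$

*Step 3: $H$ becomes smaller than $\varepsilon_0$.* Choose indices $k_j\to\infty$ which realize the lower limit in (24). For each $j$, choose a problem far enough along the sequence, and consider its step from $k_j$ to $k_j+1$. This produces a sequence of single steps along which

$$\beta,\beta'\to\beta_\infty,\qquad\rho,\rho'\to\rho_\infty,\qquad\liminf H'\ge\varepsilon_0,\qquad\limsup f(\lambda_*)f'(\lambda_*)\le1 .$$

By (10), both $b'^Tq$ and $q'^Tb$ are at least $\beta'/\beta$. Hence $\|b'-q\|\to0$ and $\|q'-b\|\to0$, and so $\|M'-M\|_2\to0$. For a fixed nonreal $z$ it follows that

$$\beta'\,b'^T(M'-zI)^{-1}b'=\beta\,q^T(M-zI)^{-1}q+o(1)=f(z)+o(1).$$

We now compute $\det(A-zI)/\det(M'-zI)$ in two ways, from the eigenvalues and from $A-M'=\beta'(q'b'^T+b'q'^T)$. The result is

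$$\exp\Big(-\int_0^4\frac{\xi'(t)}{t-z}\,dt\Big)=1-f(z)f'(z)+o(1).$$

Pass to a subsequence along which $\xi'$ converges weak-* in $L^\infty(0,4)$ to a function $\xi_\infty$ with $|\xi_\infty|\le1$, while $\eta$ and $\eta'$ converge weakly to probability measures on $[\rho_\infty,4]$. Let $f_\infty$ and $f'_\infty$ be the corresponding limits of $f$ and $f'$. Then

$$\exp\Big(-\int_0^4\frac{\xi_\infty(t)}{t-z}\,dt\Big)=1-f_\infty(z)f'_\infty(z). \tag{25}$$

The product $f_\infty f'_\infty$ is analytic off $[\rho_\infty,4]$, strictly increasing on $(-\infty,\rho_\infty)$, and at most $1$ at $\lambda_*$. The right-hand side of (25) is therefore positive on $(0,\lambda_*)$.

Let $z=x+iy$ with $y\downarrow0$. The imaginary part of the integral in (25) is a Poisson integral, and it tends to $\pi\xi_\infty(x)$ for almost every $x$. Hence $\xi_\infty(x)$ is an even integer for almost every $x\in(0,\lambda_*)$, and so it vanishes there. Consequently

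$$\lim H'=\int_0^{\rho_\infty}\xi_\infty(t)\,dt\le\rho_\infty-\lambda_*=\varepsilon_0/2 .$$

This contradicts $\liminf H'\ge\varepsilon_0$. ■

## 3 Domain decomposition

### 3.1 The projected Schur complement

Number the $p$ interface unknowns last, so that

$$A=\begin{pmatrix}B&E\\E^T&C\end{pmatrix},\qquad C\in\mathbb R^{p\times p}.$$

Let $(\mu_i,v_i)$ be orthonormal eigenpairs of $B$, with the $\mu_i$ in increasing order. Given a cutoff $\omega$, the *subdomain start* $U_0$ consists of the $m$ vectors $v_i$ with $\mu_i\le\omega$, extended by zero on the interface. Its residual is supported on the interface, and so has rank at most $p$.

The complement of $U_0$ is spanned by the discarded modes and the interface coordinates. For $z\le\omega$, eliminating the discarded modes from $G_0-zI$ leaves

$$S_*(z)=C-zI-\sum_{\mu_i>\omega}\frac{E^Tv_iv_i^TE}{\mu_i-z}. \tag{26}$$

This is the projected Schur complement of [11, (45)]. The eliminated block is positive definite, so $\iota_{G_0}(z)$ equals the number of negative eigenvalues of $S_*(z)$. The points below $\omega$ at which $S_*$ is singular are thus exactly the eigenvalues of $G_0$ below the cutoff, and there are at most $p$ of them.

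### 3.2 One interface node

Let $L_n=\mathrm{tridiag}(-1,2,-1)$ have order $n=n_1+n_2+1$, and take node $n_1+1$ as the interface. Then $B=L_{n_1}\oplus L_{n_2}$ and $C=2$. The vector $q_0$ is the coordinate vector $e$ of the interface.

The eigenvalues of $L_{n_j}$ are $2-2\cos\phi$, with $\phi=i\pi/(n_j+1)$, and the corresponding weights are $(E^Tv)^2=2\sin^2\phi/(n_j+1)$. Thus (26) contains two Riemann sums. Write $\omega=2-2\cos\theta$ with $0<\theta<\pi$. As $n_1,n_2\to\infty$, for each $z\in[0,\omega)$,

$$S_*(z)\to S_\infty(z)=2-z-\frac4\pi\int_\theta^\pi\frac{\sin^2\phi}{2-2\cos\phi-z}\,d\phi . \tag{27}$$

The function $S_\infty$ decreases strictly from $\frac2\pi(\theta+\sin\theta)$ to $-\infty$ on $[0,\omega)$. It has therefore a unique zero $\gamma(\omega)\in(0,\omega)$, which depends continuously on $\omega$.

To evaluate the integral, put $z=2-2\cos\psi$ and use $\sin^2\phi=\sin^2\psi+\cos^2\psi-\cos^2\phi$. One finds

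$$\frac\pi2S_\infty(z)=\theta\cos\psi+\sin\theta-\sin\psi\,\log\frac{\sin\frac{\theta+\psi}2}{\sin\frac{\theta-\psi}2}. \tag{28}$$

If $\psi=s\theta$ with $s\in(0,1)$ fixed and $\theta\to0$, the right-hand side is $2\theta(1-s\operatorname{artanh}s)+o(\theta)$. This proves (1). When half of the modes are retained, (28) gives $\gamma(2)\approx1.28$.

**Theorem 3.1** *For every $\varepsilon>0$ there is an $n_0$ with the following property. Let $n_1,n_2\ge n_0$ and $\varepsilon\le\omega\le4-\varepsilon$, and apply Algorithm 1.1 to $L_n$ from the subdomain start with cutoff $\omega$. Then every iterate satisfies*

$$\rho_k\le\gamma(\omega)+\varepsilon .$$

*In particular, every invariant subspace which is a limit point of the iterates is orthogonal to an eigenvector of $L_n$ whose eigenvalue is at most $\gamma(\omega)+\varepsilon$.*

**Proof.** If the bound were false, there would be a sequence of counterexamples with $n_1,n_2\to\infty$ and with cutoffs converging to some $\omega\in(0,4)$. We check that Theorem 2.2 applies to this sequence, with $\gamma=\gamma(\omega)$ and any $t_0\in(\gamma,\omega)$.

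The limit (27) remains valid along the sequence. By the inertia count of Section 3.1, $\rho_0\to\gamma$, and eventually $G_0$ has only one eigenvalue below $t_0$. This gives (i).

For $j\le\min\{n_1,n_2\}$, the moment $e^TL_n^je$ equals that of the doubly infinite chain. Hence $\nu_0$ converges weakly to the measure on $(0,4)$ with density

$$\frac1{\pi\sqrt{\lambda(4-\lambda)}}\ge\frac1{2\pi}.$$

This gives (ii). Thus $\sup_k\rho_k\to\gamma(\omega)$, which is a contradiction because $\gamma$ is continuous.

The last assertion follows from the continuity of $\rho$ as a function of the subspace. ■

The theorem also excludes any close approach to the wanted subspace. Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $L_n$. At every step there is a unit vector orthogonal to $U_k$ with Rayleigh quotient at most $\gamma(\omega)+\varepsilon$. Since $L_n$ is positive definite, the largest angle $\vartheta_k$ between $\operatorname{ran}U_k$ and the span of the first $m$ eigenvectors satisfies

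$$\sin^2\vartheta_k\ge1-\frac{\gamma(\omega)+\varepsilon}{\lambda_{m+1}}.$$

Here $\lambda_{m+1}\to\omega$ as $n_1,n_2\to\infty$, by interlacing.

The failure is not due to a poor start. Let $\varphi$ be a unit eigenvector of $L_n$ with eigenvalue $\lambda<\omega$. Its component along a discarded mode $v_i$ is $-(E^Tv_i)(e^T\varphi)/(\mu_i-\lambda)$. Since $\|E\|^2=2$ and $(e^T\varphi)^2\le2/(n+1)$,

$$\|Q_0\varphi\|^2\le\frac2{n+1}\Big(1+\frac2{(\omega-\lambda)^2}\Big).$$

The eigenvector which is eventually lost is therefore within an angle $O(n^{-1/2})$ of the starting subspace. The loss begins with the first correction. By (20) with $k=0$, the subspace $\operatorname{ran}U_1$ is orthogonal to a unit vector $\hat h$ with $\|(L_n-\gamma(\omega)I)\hat h\|\to0$.

Moreover, all the starting Ritz values lie strictly below $\lambda_{m+1}$. Interlacing gives $\mu_m\le\lambda_{m+1}$. If $\mu_m$ is an eigenvalue of $L_n$, its eigenvector vanishes at the interface, so $\mu_m$ is an eigenvalue of both subdomains. Then $\mu_{m-1}=\lambda_m=\mu_m$, and again $\mu_m<\lambda_{m+1}$. A method which never increases the Ritz values can therefore have only the wanted subspace as an invariant limit. The iterative CMS method of [11] is of this kind when it retains the $m$ smallest Ritz values.

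### 3.3 The five-point Laplacean

Let $A=L_p\otimes I+I\otimes L_n$, with $n=n_1+n_2+1$. The interface is the grid line of $p$ points which separates two subdomains of sizes $p\times n_1$ and $p\times n_2$. Diagonalizing $L_p$ splits $A$ into $p$ *channels*

$$L_n+a_jI,\qquad a_j=2-2\cos\frac{j\pi}{p+1},\qquad j=1,\ldots,p .$$

**Theorem 3.2** *Let $0<\omega<4$, and apply Algorithm 1.1 to $A$ from the subdomain start with cutoff $\omega$.*

*(a) For every $\varepsilon\in(0,4-\omega]$ there is an $n_0$, independent of $p$, such that the following holds when $n_1,n_2\ge n_0$. At every step, and in each channel with $a_j\le\omega-\varepsilon$, the matrix $G_k$ has an eigenvalue at most $a_j+\gamma(\omega-a_j)+\varepsilon$.*

*(b) For every $t\in(\gamma(\omega),\omega)$ there are $c>0$ and $n_0$, both independent of $p$, such that when $n_1,n_2\ge n_0$, every invariant limit point of the iterates omits at least $\lfloor cp\rfloor$ eigenvalues below $t$, counted with multiplicity.*

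**Proof.** The projector $P_0$ is block diagonal with respect to the channels. In channel $j$ it is the subdomain start for $L_n$ with cutoff $\omega-a_j$. If $P$ is block diagonal, so are $D$, $G$, $N$, and the unique solution $W$ of (2). The channels therefore evolve independently. A shift does not affect the iteration, so (a) follows from Theorem 3.1.

For (b), use the continuity of $\gamma$ to choose $\varepsilon\in(0,4-\omega]$ and $a_*\in(0,\omega-\varepsilon]$ such that $a+\gamma(\omega-a)+\varepsilon<t$ for $0\le a\le a_*$. Since $a_j\le(j\pi/(p+1))^2$, we have $a_j\le a_*$ for $j\le cp$, where $c=\sqrt{a_*}/\pi$. By (a), an invariant limit point omits an eigenvalue below $t$ in each of these channels. ■

## 4 A numerical example

The test in Section 4.1 of [11] has $p=14$, $n_1=n_2=8$ and $m=20$. It is too small for an asymptotic theorem to apply, but it can be compared with the mechanism described above. The numbers below come from evaluating (26) and the explicit eigenvalues. We have not rerun the iteration, and we assume that the start consists of the ten lowest modes of each subdomain.

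The cutoff is then $1.130$, and channels 1 to 5 retain 3, 2, 2, 2 and 1 modes per subdomain.

| Channel | Modes per subdomain | $S_*$ at the largest retained eigenvalue of the channel |
|---|---|---|
| 1 | 3 | $-0.24$ |
| 2, 3, 4 | 2 | $0.11$ |
| 5 | 1 | $0.31$ |

Only in channel 1 does $S_*$ vanish below a retained mode of the same channel, and its zero is near $0.94$. Eigenvectors which are odd about the interface are unaffected by the correction. Among the even eigenvectors of channel 1, those whose eigenvalues bracket the zero correspond to $\lambda_{13}=0.758$ and $\lambda_{25}=1.360$ in the spectrum of $A$.

For the Newton–Sylvester iteration, whose first step is that of Algorithm 1.1, it is reported in [11] that the first missing eigenvalue is the 13th and that the largest computed one is the 25th. For Algorithm 1.1 itself, the reported indices are 11 and 26. These belong to channels 3 and 4, where the tabulated value is small but positive, and our results do not account for them.

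## 5 Summary and Conclusion

Truncating the subdomain eigenvectors leaves behind an interface mode whose Rayleigh quotient is a zero of the projected Schur complement. For the one-dimensional Laplacean with two long subdomains and a small fixed cutoff, this zero lies at about $0.6948$ times the cutoff. The first block correction removes an approximate eigenvector at that level. We have proved that the later steps of Algorithm 1.1 cannot raise the smallest Ritz value of the complement appreciably above it. For the five-point Laplacean on two long subdomains, the same happens in a positive fraction of the channels.

The analysis gives an upper bound on the first omitted eigenvalue, and it leaves open whether later steps omit still smaller ones. It also requires a residual of rank one in each channel. Nonseparable problems, and the Newton–Sylvester iteration beyond its first step, are not covered.
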